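# WHEN IS MAXIMUM LIKELIHOOD OPTIMAL FOR A PERIODIC SPLINE OF ESTIMATED ORDER?

Claude

*Autonomous unpublished manuscript*

Both the smoothing parameter and the order of a periodic smoothing spline can be chosen by modified maximum likelihood. This paper asks for which fixed regression functions the resulting fit is asymptotically as accurate as the best spline. The observations are evenly spaced with normal errors, and the function has Sobolev smoothness greater than 1/2 and is not a trigonometric polynomial. For orders in a compact interval, I give a necessary and sufficient condition: the tail of the spectrum must locally be a power law, with an exponent that may drift but may not fall too far below its earlier values. In the same setting, the order chosen by likelihood or by generalized cross validation converges to an interior point if and only if the tail is regularly varying with the matching index. Necessity in the first result comes from a principle that allows any number of parameters. For scale invariant models satisfying two regularity conditions, and fits with $o(n)$ degrees of freedom, likelihood can be optimal within the model only if it is optimal among all monotone filters.

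*Key words and phrases.* Nonparametric regression, empirical Bayes, generalized cross validation, asymptotic optimality, regular variation, Mercerian theorem.

**1. Introduction.** Likelihood and cross validation are the two usual ways to tune a smoothing spline. Generalized cross validation (GCV) is asymptotically optimal under weak conditions on the regression function [Li (1986)]. Modified maximum likelihood (MML) is less variable when its stochastic model is correct [Stein (1990), Efron (2001)], but with the order held fixed it can miss even the best rate [Wahba (1985)]. Stein (1993) made the order a continuous parameter and estimated it too. For fixed functions whose squared Fourier coefficients are very close to a power of the frequency, he found that a linearized MML estimate is asymptotically optimal, and he expected that much less would suffice.

This paper determines how much less. Since the failure found by Wahba comes from a badly chosen order, one might hope that estimating the order repairs MML quite generally. Later work supports this hope at the level of rates. Szabó, van der Vaart and van Zanten (2013) and Sniekers and van der Vaart (2015) show that estimating the scale alone adapts over a limited range of smoothness. Knapik, Szabó, van der Vaart and van Zanten (2016) and Rousseau and Szabó (2017) remove the limit by estimating the order, and Serra and Krivobokova (2017) and Agapiou and Savva (2024) estimate both. Rates, however, do not tell us whether the ratio of the error to the best attainable error tends to 1. I know of no published necessary condition for this when the order is estimated.

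We work throughout in the periodic, evenly spaced setting of Stein (1993), with the function satisfying (2.1) below. The error variance is unknown, and the results concern the actual estimates rather than linearizations.

Section 2 gives the main tool. The likelihood criterion is the risk accumulated over all smaller sample sizes. It follows that if MML is optimal, the parameter it selects from $n$ observations must also be optimal for $un$ observations, for every $u<1$. Section 3 shows that this is very restrictive. Under regularity conditions on the model and a bound of $o(n)$ on the degrees of freedom, MML cannot attain the smallest risk in a model unless that risk is also the smallest among all monotone filters.

Section 4 characterizes the functions for which MML is optimal among splines of bounded order. One of the two conditions reflects the memory of the likelihood for low frequencies, and it matters only because the order is free to move. The section also shows that removing the upper bound on the order does not make MML optimal for any analytic function satisfying (2.1). Section 5 determines when a bounded order estimate has an interior limit. Section 6 gives examples, and the proofs are in the Appendices.

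**2. Likelihood as accumulated risk.** The data are $Y_i=f((i-1)/n)+\varepsilon_i$ for $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors and a fixed function

$$f(x)=a_0+\sum_{j\ge1}\{a_j\cos(2\pi jx)+b_j\sin(2\pi jx)\}.$$

Put $\gamma_j=(a_j^2+b_j^2)/(4\sigma^2)$ and $T(x)=\sum_{j>x}\gamma_j$. Every result assumes that

$$T(x)>0\ \text{ for all }x,\qquad \sum j^\alpha\gamma_j<\infty\ \text{ for some }\alpha>1. \tag{2.1}$$

A *model* $\mathcal M$ is a set of positive nonincreasing sequences $\lambda=(\lambda_j)_{j\ge1}$, closed under multiplication by positive constants, such that

$$j^\alpha\lambda_j\ \text{ is nonincreasing for } j\ge j_0. \tag{2.2}$$

Here $\alpha>1$ and $j_0$ are common to all members, and we may use the same $\alpha$ as in (2.1). The sequence $\lambda$ stands for a Gaussian process with unknown constant mean and covariance $2\sigma^2\sum\lambda_j\cos\{2\pi j(x-x')\}$. The *spline model* $\mathcal S(I)$ consists of

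$$\lambda_j=\tfrac12\theta_1j^{-\theta_2},\qquad \theta_1>0,\quad\theta_2\in I,$$

where $I=[\theta_-,\theta_+]$ or $[\theta_-,\infty)$ and $1<\theta_-<\theta_+$. We call $\theta_2$ the order. The value $\theta_2=2m$ corresponds to a penalty on the $m$th derivative.

For $-n/2<j\le n/2$, $j\ne0$, let $Z_j$ be the coefficient of the data on the unit cosine ($j>0$) or sine ($j<0$) vector of frequency $|j|$, and let

$$w_j=1+n\sum_{k\equiv j\ (\mathrm{mod}\ n)}\lambda_{|k|}.$$

The fit determined by $\lambda$ keeps the sample mean and multiplies $Z_j$ by $1-1/w_j$. The MML estimate $\hat\lambda$ and the GCV estimate $\tilde\lambda$ minimize, respectively,

$$(n-1)\log\sum Z_j^2/w_j+\sum\log w_j, \tag{2.3}$$

$$(n-1)\log\sum Z_j^2/w_j^2-2(n-1)\log\Big\{\frac1{n-1}\sum 1/w_j\Big\}. \tag{2.4}$$

Any measurable choice within 1 of the infimum will do. For $\mathcal S(I)$ with $I$ bounded, the minimization is over the whole model. For other models we exclude near interpolants by requiring

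$$\sum(1-1/w_j)\le d_n, \tag{2.5}$$

where $d_n$ is any sequence with $n^{1/2}\le d_n=o(n)$. In a spline model, the estimated orders are written $\hat\theta_2$ and $\tilde\theta_2$.

Let $\mathrm{ASE}(\lambda)$ be the average squared error of the fit at the design points, and let $\mathrm{EASE}(\lambda)$ be its expectation for fixed $\lambda$. We say that MML is *optimal* in $\mathcal M$ if

$$\mathrm{ASE}(\hat\lambda)\Big/\inf_{\lambda\in\mathcal M}\mathrm{EASE}(\lambda)\to1\quad\text{in probability},$$

and similarly for GCV. The first result is a two-parameter version of the theorem of Li (1986).

PROPOSITION 2.1. *If $I$ is bounded, GCV is optimal in $\mathcal S(I)$. Hence MML is optimal in $\mathcal S(I)$ if and only if $\mathrm{ASE}(\hat\lambda)/\mathrm{ASE}(\tilde\lambda)\to1$ in probability.*

For real $t>0$, put $s_j=1/(1+t\lambda_j)$ and

$$R_t(\lambda)=\sum_{j\ge1}\{t\gamma_js_j^2+(1-s_j)^2\},\qquad L_t(\lambda)=\sum_{j\ge1}\{t\gamma_js_j-\log s_j-(1-s_j)\}.$$

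Let $R^*(t)=\inf_{\mathcal M}R_t$. Appendix A shows that $2R_n$ approximates $n\,\mathrm{EASE}/\sigma^2$ and that $2L_n$ approximates (2.3), apart from a term not involving $\lambda$. Differentiating term by term gives

$$L_t(\lambda)=\int_0^tR_u(\lambda)\,\frac{du}u. \tag{2.6}$$

This is a case of the mismatched estimation identity of Verdú (2010). The reading of likelihood as accumulated prediction error goes back to Dawid (1984), and van Erven, Grünwald and de Rooij (2012) use it to explain why Bayes factors are slow to change models. We combine (2.6) with a telescoping argument like that used for "follow the leader" rules [Kalai and Vempala (2005)].

PROPOSITION 2.2. *If MML is optimal in a model $\mathcal M$, then for every $u\in(0,1]$ the estimate from $n$ observations satisfies $R_{un}(\hat\lambda)/R^*(un)\to1$ in probability.*

**3. Optimality within a model.** A *monotone filter* keeps the sample mean and multiplies $Z_j$ by $h_{|j|}$, where $1\ge h_1\ge h_2\ge\cdots\ge0$. Let $\mathrm{EASE}_{\rm mon}$ be the smallest risk of such a filter when $f$ and $\sigma$ are known. This benchmark, studied by Beran and Dümbgen (1998), makes no reference to a model.

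PROPOSITION 3.1. *Suppose that the model $\mathcal M$ satisfies one of the following:*

(a) *There is a constant $A$ such that $\lambda_j\le A\lambda_{2j}$ for all $j$ and all $\lambda\in\mathcal M$.*

(b) *$\mathcal M$ contains splines of arbitrarily high order.*

*If MML is optimal in $\mathcal M$, then $\mathrm{ASE}(\hat\lambda)/\mathrm{EASE}_{\rm mon}\to1$ in probability.*

The proposition covers every $\mathcal S(I)$. It also covers the periodic Matérn spectra $\theta_1(\omega^2+j^2)^{-\theta_2/2}$ with $\theta_2$ in a bounded $I$ and $\omega$ bounded, and sums of any number of such spectra.

For a single $n$, optimality in a model with two parameters asks only that two pairs of numbers nearly agree. One might expect this to happen for many functions that the model describes badly. The proposition says that such agreement cannot persist for all large $n$. If the best member of the model is beaten by some monotone filter, then MML does not even attain the risk of that best member.

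**4. Splines with an estimated order.** For splines of bounded order we can say exactly when MML is optimal.

PROPOSITION 4.1. *Let $I$ be bounded. MML is optimal in $\mathcal S(I)$ if and only if there is a function $\nu(x)$ with values in $I$ such that, as $x\to\infty$,*

$$\frac{T(xy)}{T(x)}-y^{1-\nu(x)}\to0\quad\text{for every }y>0 \tag{4.1}$$

*and*

$$\sum_{j\le x}(j/x)^{\nu(x)}\gamma_j=O(T(x)). \tag{4.2}$$

*In that case $\hat\theta_2-\nu(x_n)$ and $\tilde\theta_2-\nu(x_n)$ tend to 0 in probability, where $x_n=\inf\{x:nT(x)\le x\}$.*

Condition (4.1) says that the graph of $\log T$ against $\log x$ is nearly straight over windows of fixed length. It determines $\nu(x)$ up to $o(1)$, but it does not require $\nu(x)$ to converge. Condition (4.2) says, roughly, that $\nu(x)$ may not fall more than 1 below its logarithmic average over any range of frequencies ending at $x$. Thus the function may become smoother at high frequencies, but it may not become much rougher. In view of (2.6), the reason is that a low order is charged for the bias it would have caused in smaller samples.

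Condition (4.1) excludes very smooth functions, and one might blame the bound on the order. The next result shows that the bound is not the cause.

PROPOSITION 4.2. *Let $I=[\theta_-,\infty)$. If $T(x)=O(\exp(-x^p))$ for some $p>0$, in particular if $f$ is periodic and analytic, then MML is not optimal in $\mathcal S(I)$.*

For unbounded $I$, Propositions 3.1 and 4.2 give necessary conditions only. I do not have a characterization in that case.

**5. Convergence of the estimated order.** A fixed function has no true order, so it is natural to ask what $\hat\theta_2$ and $\tilde\theta_2$ estimate. Recall that $T$ is regularly varying with index $1-\nu$ if $T(xy)/T(x)\to y^{1-\nu}$ for every $y>0$.

PROPOSITION 5.1. *Let $I$ be bounded and let $\nu$ be an interior point of $I$. In the model $\mathcal S(I)$, the following are equivalent:*

(i) *$\hat\theta_2\to\nu$ in probability.*

(ii) *$\tilde\theta_2\to\nu$ in probability.*

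(iii) *$T$ is regularly varying with index $1-\nu$.*

*Each of them implies that MML is optimal.*

The two methods therefore cannot settle on different interior orders, and if either settles, MML is as good as GCV to first order. The implications leading to (iii) are Mercerian theorems, in the spirit of those of Drasin, Shea and Jordan [Bingham, Goldie and Teugels (1987), Chapter 5]. Here the hypothesis concerns only the location of a minimum, which may jump as $n$ grows.

Earlier consistency results use conditions that tolerate bounded oscillation of the spectrum. Karvonen (2023) assumes self-similarity for noiseless data with the scale held fixed. Serra and Krivobokova (2017) assume a polished tail for an order defined by estimating equations for natural splines. Proposition 5.1 shows that such conditions do not suffice for the minimizers of (2.3) and (2.4). Petit (2022) found that in the noiseless problem, too, estimating the scale changes the behavior of the estimated order.

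**6. Examples.** Take $I=[2,6]$.

6.1. *Regularly varying tails.* Condition (4.4) of Stein (1993) implies $T(x)\sim cx^{1-\nu}$, so for $2<\nu<6$ the exact MML estimate is optimal. Individual coefficients need not follow the power law. Riemann's function $\sum k^{-2}\sin(2\pi k^2x)$ has almost all of its coefficients equal to 0, yet $T(x)\sim cx^{-3/2}$. Thus MML is optimal and both estimated orders tend to $5/2$.

6.2. *Oscillating spectra.* Let $\gamma_j=j^{-4}\{1+\delta\sin(\log j)\}$ with $0<\delta<1$. Then $x^3T(x)$ is asymptotic to a nonconstant periodic function of $\log x$, so (4.1) fails. However small $\delta$ is, MML is not optimal and neither estimated order has an interior limit. The same holds for the Weierstrass functions $\sum2^{-kp}\cos(2\pi2^kx)$ with $p>1/2$, for which $T$ is constant between consecutive powers of 2.

6.3. *A drifting order.* Let $\nu(x)=4+\delta\sin\{(\log x)^{1/2}\}$ with $0<\delta<2$. Define the spectrum by $\gamma_1=1$ and

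$$T(k)=\exp\Big[-\int_1^k\{\nu(y)-1\}\,\frac{dy}y\Big],\qquad k=1,2,\dots.$$

Then (4.1) holds for every such $\delta$. If $\delta<1/2$, we have $T(y)\le C(x/y)^{\nu(x)-1+2\delta}T(x)$ for $y\le x$, and summing over dyadic blocks gives (4.2). MML is then optimal although $\hat\theta_2$ does not converge.

Now let $\delta>1$. We have $T(x)=x^{-3+o(1)}$, while at the minima of $\nu$ the first term in (4.2) is $x^{-4+\delta}$. Changing $\nu$ by $o(1)$ does not help, so MML is not optimal. Hence (4.2) cannot be dropped from Proposition 4.1.

## APPENDICES

We take $\sigma=1$ without loss of generality. The letters $C$ and $c$ denote positive constants that do not depend on $n$, $t$ or $\lambda$.

**Appendix A. Proofs for Section 2.** Write $v_j=t\lambda_j$ and

$$F_t=t\sum\gamma_js_j,\qquad D_t=\sum(1-s_j),\qquad N_t=\#\{j:v_j\ge1\}.$$

By (2.2), $\lambda_k\le C(j/k)^\alpha\lambda_j$ for $j\le k$. Thus $v_j\le C\{(N_t+1)/j\}^\alpha$ for $j>N_t$, and $s_j\le C(j/N_t)^\alpha$ for all $j$. It follows that, for $b\ge1$,

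$$N_t\le2D_t,\quad D_{bt}\le Cb^{1/\alpha}(N_t+1),\quad F_t\le CtN_t^{-\alpha},\quad 4R_t\ge N_t+tT(N_t). \tag{A.1}$$

The last bound and (2.1) give $R^*(t)\to\infty$. Let $\kappa=1/(1+\alpha)<1/2$. Scaling any $\lambda$ so that $v_k=1$ at $k=\lceil t^\kappa\rceil$, and using $R_t\le F_t+D_t$, gives $R^*(t)=O(t^\kappa)$.

Since $\mathcal M$ is scale invariant, $R^*$ is an infimum of nondecreasing affine functions of $t$, so it is concave and nondecreasing. Multiplying $t$ or $\lambda$ by $b\ge1$ changes $F$ and $D$ by a factor of at most $b$, and $R$ by a factor of at most $b^2$.

LEMMA A.1. *We have $n\inf_{\mathcal M}\mathrm{EASE}\sim2R^*(n)$. There are $\epsilon_n\to0$ and events of probability tending to 1 on which*

$$F_n(\hat\lambda)\le9R_n(\hat\lambda),\qquad |n\,\mathrm{ASE}(\hat\lambda)-2R_n(\hat\lambda)|\le\epsilon_nR_n(\hat\lambda), \tag{A.2}$$

*and, for all $\lambda\in\mathcal M$ with $D_n(\lambda)\le n^{1/2}/3$,*

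$$L_n(\hat\lambda)\le L_n(\lambda)+\epsilon_n\{(F_n+R_n)(\hat\lambda)+(F_n+R_n)(\lambda)\}. \tag{A.3}$$

*For $\mathcal S(I)$ with $I$ bounded, the ratios $L_n(\hat\lambda)/\inf L_n$, $R_n(\tilde\lambda)/R^*(n)$ and $n\,\mathrm{ASE}(\tilde\lambda)/\{2R^*(n)\}$ tend to 1 in probability.*

Proposition 2.1 is contained in this lemma. Sniekers and van der Vaart (2015) give expansions of the same kind for a single scale parameter and known variance.

PROOF. We first impose (2.5) in every model, and call $\lambda$ admissible if it satisfies (2.5). For large $n$, admissibility implies $N_n\le d_n$. All remainders below are uniform over admissible $\lambda$. Note that $D_n$ and $N_n+1$ are $O(R_n)$, and that $O_p(1)$ terms are $o_p(R_n)$.

*Aliasing.* When $N_n=o(n)$,

$$0\le w_j-1/s_{|j|}\le C\{(N_n+1)/n\}^\alpha=o\{(N_n+1)/n\},\qquad\sum_{j\ge n/2}v_j=o(N_n+1).$$

In particular, $D_n\le n^{1/2}/3$ implies admissibility for large $n$.

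Write $Z_j=g_j+e_j$ with $g_j=EZ_j$, and let $S=\sum e_j^2$. Apply the Cauchy–Schwarz inequality with weights $|k|^\alpha$ within each residue class modulo $n$. By (2.1), the frequencies $k\ge n/2$ of $f$ then contribute to $g$ a vector of squared length $O(n^{1-\alpha})$. Also $n\sum_{j\ge n/2}\gamma_j\to0$. So, uniformly over sequences $h$ with values in $[0,1]$,

$$\Big(\sum g_j^2h_{|j|}\Big)^{1/2}=\Big(2n\sum_{j\ge1}\gamma_jh_j\Big)^{1/2}+o(1). \tag{A.4}$$

These bounds give $n\,\mathrm{EASE}=2R_n+o(R_n)$. For inadmissible $\lambda$ we have $N_n\ge cn^{1/2}$, so both $n\,\mathrm{EASE}$ and $R_n$ exceed $cn^{1/2}$. This proves the first assertion.

*Noise.* For each $\epsilon>0$, uniformly over nonincreasing $h$ with values in $[0,1]$,

$$\begin{aligned}\Big|\sum h_{|j|}(e_j^2-1)\Big|&\le\epsilon\sum h_{|j|}+O_p(1),\\ \Big|\sum(1-h_{|j|})g_je_j\Big|&\le\epsilon\sum(1-h_{|j|})g_j^2+O_p(1).\end{aligned} \tag{A.5}$$

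When $h$ is the indicator of an initial segment, the first bound follows from the strong law. The second follows from $\sup_t\{|W(t)|-\epsilon t\}<\infty$ for a Brownian motion $W$. A general $h$ is a mixture of such indicators.

Put $E_1=F_n+R_n$ and $E_2=R_n$. The aliasing bounds and (A.5) give, for $r=1,2$,

$$\sum Z_j^2/w_j^r=S+2n\sum_{j\ge1}\gamma_js_j^r-2\sum_{j\ge1}(1-s_j^r)+o_p(E_r). \tag{A.6}$$

They also give $n\,\mathrm{ASE}=2R_n+o_p(E_1)$, the cross term being $-2\sum g_je_j(s_{|j|}-s_{|j|}^2)$.

For splines of bounded order, this last remainder is $o_p(R_n)$. To see this, write $v_j=(K/j)^{\theta_2}$ and fix a small $\eta>0$. By Cauchy–Schwarz, the part of the cross term with $|j|\le\eta K$ is at most $C\eta^{1/2}R_n+o_p(R_n)$. For $j>\eta K$ we have $s_j\le2\eta^{-\theta_+}s_j^2$, so (A.5) makes the rest $o_p(R_n)$.

*The criteria.* Subtract $(n-1)\log S$ from (2.3) and (2.4). Their second terms are nonnegative, and equal $-2\sum_{j\ge1}\log s_j+o(R_n)$ and $4D_n+o(R_n)$. By (A.6), $\log(1+x)\le x$ and $S/n\to1$ in probability, the criteria are at most $2L_n+o_p(E_1)$ and $2R_n+o_p(E_2)$, respectively.

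Evaluating these bounds at $n^{-1}(\log n)\lambda$, with $\lambda$ fixed, shows that both infima are at most $o_p(n)$. Since $D_n=o(n)$, (A.6) then forces $\sum\gamma_js_j^r=o_p(1)$ at the corresponding estimate. There the logarithm may be linearized, so the upper bound is an equality. This proves (A.3) for all admissible $\lambda$, and it proves the assertions about $\tilde\lambda$.

Next, $\partial L_n(b\lambda)/\partial\log b=R_n(b\lambda)-F_n(b\lambda)$. Taking $\lambda=\hat\lambda/2$ in (A.3) gives $R_n/4-2F_n\le o(E_1)$ at $\hat\lambda$, so $R_n\le9F_n$. By (A.1), $N_n(\hat\lambda)=O(n^\kappa)$. Hence $2\hat\lambda$ is admissible, and (A.3) gives $F_n/2-4R_n\le o(E_1)$. This proves (A.2).

For bounded $I$, the choice used to bound $R^*$ also gives $\inf L_n=O(n^\kappa)$. Moreover $E_1\le CL_n$, because $-\log s-(1-s)\ge(1-s)^2/2$. So (A.3) yields $L_n(\hat\lambda)/\inf L_n\to1$.

*Removing (2.5) for bounded $I$.* Here $w_j=1+\tau H(j/n)$, where $\tau=\theta_1n^{1-\theta_2}/2$ and $H(x)=\sum_{k\in\mathbb Z}|k+x|^{-\theta_2}$ is strictly decreasing on $(0,1/2]$. If the left side of (2.5) exceeds $\delta n$, then $\tau\ge\tau_0(\delta)>0$ for large $n$. Neither criterion changes if $1/w_j$ is replaced by $\psi(|j|/n)$, where

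$$\psi(x)=\{1+\tau H(1/2)\}/\{1+\tau H(x)\}.$$

These functions are strictly increasing and satisfy $cx^{\theta_+}\le\psi\le1$. They depend continuously on $(\tau,\theta_2)$ in the compact set $[\tau_0,\infty]\times I$. Let a bar denote the average over $(0,1/2)$. By (A.5), the two centered criteria are uniformly at least

$$n(\log\bar\psi-\overline{\log\psi})-o_p(n)\quad\text{and}\quad n\log(\overline{\psi^2}/\bar\psi^2)-o_p(n).$$

By Jensen's inequality and compactness, both coefficients of $n$ are bounded away from 0. Since $\delta$ is arbitrary, there is a sequence $d_n=o(n)$ for which the unrestricted estimates satisfy (2.5) with probability tending to 1. □

PROOF OF PROPOSITION 2.2. Since MML is optimal, we can choose $\epsilon_n$ and the events in Lemma A.1 so that also $R_n(\hat\lambda)\le(1+\epsilon_n)R^*(n)$ on them. Call a deterministic sequence $(\lambda^n)$ *typical* if, for all large $n$, $\lambda^n$ is a value taken by $\hat\lambda$ on the $n$th event. A limit relation that holds for every typical sequence holds in probability.

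Fix a typical sequence and put $\ell(n)=L_n(\lambda^n)$. If $n'\asymp n$, then $F_n$, $R_n$ and $D_n$ at $\lambda^{n'}$ are $O(R^*(n))=o(n^{1/2})$. So (A.3) gives

$$\ell(n)\le L_n(\lambda^{n'})+o(R^*(n)). \tag{A.7}$$

Fix $b>1$ and take $n'=\lceil n/b\rceil$. For $n'\le t\le n$ we have $R_t(\lambda^{n'})\le\{b^2+o(1)\}R^*(t)$. By (2.6) and (A.7),

$$\ell(n)-\ell(n')\le\{b^2+o(1)\}\int_{n'}^nR^*(t)\,\frac{dt}t. \tag{A.8}$$

Given $\delta\in(0,1)$, set $b=\delta^{-1/k}$ and apply (A.8) $k$ times, arriving at an integer $n''\sim\delta n$. By (A.7) with the roles exchanged, $\ell(n'')\le L_{n''}(\lambda^n)+o(R^*(n))$. Therefore

$$\int_{n''}^nR_t(\lambda^n)\,\frac{dt}t=\ell(n)-L_{n''}(\lambda^n)\le\{b^2+o(1)\}\int_{n''}^nR^*(t)\,\frac{dt}t.$$

As $k$ is arbitrary, $\int_{\delta n}^n\{R_t(\lambda^n)-R^*(t)\}\,dt/t=o(R^*(n))$. The function $\log\{R_t(\lambda^n)/R^*(t)\}$ is nonnegative and uniformly Lipschitz in $\log t$. It therefore tends to 0 uniformly on $[\delta n,n]$. □

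**Appendix B. Proofs for Section 3.** The first lemma is used to show that no part of the risk escapes to very high frequencies.

LEMMA B.1. *Let $q$ be positive, nondecreasing and concave on $(0,\infty)$, with $q(t)=O(t^{1/\alpha})$ as $t\to\infty$. Suppose that every sequence of integers $n\to\infty$ has a subsequence along which*

$$q(un)/q(n)\to\rho(u)=mu+d(u),\qquad0<u\le1.$$

*Here $m\ge0$, and $d$ is nonnegative and analytic on $(0,\infty)$ with $d(bu)\le C_0b^{1/\alpha}d(u)$ for all $b\ge1$ and $u>0$, where $C_0$ is fixed. Then $m=0$ in every such limit.*

PROOF. Fix $\tau\in(1/\alpha,1)$ and an integer $b$ with $b^{1-\tau}\ge2$ and $2C_0b^{1/\alpha}<b^\tau$. Call $t$ slow if $q(t)\le b^\tau q(t/b)$. If a limit has $\rho(1/b)\ge b^{-\tau}$, then $m/b\le\rho(1/b)/2$ because $m\le1$. So

$$\rho(1/b)\le2d(1/b)\le2C_0b^{1/\alpha}d(1/b^2)<b^\tau\rho(1/b^2).$$

A subsequence argument now shows that if $t$ is large and slow, then $t/b$ is slow. For any $t$, the growth bound on $q$ makes infinitely many of the points $tb^k$ slow. Hence all large $t$ are slow.

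Let $\rho$ be a limit along $n$, and let $\rho_1(u)=m_1u+d_1(u)$ be a limit along a subsequence of $b^kn$. Then $\rho(u)=\rho_1(ub^{-k})/\rho_1(b^{-k})$ on $(0,1]$, and hence on $(0,\infty)$ by analyticity. Dividing by $u$ and letting $u\to\infty$ gives

$$m=m_1b^{-k}/\rho_1(b^{-k})\le b^{-k(1-\tau)}.$$

Let $k\to\infty$. □

Now suppose that MML is optimal. Fix a typical sequence and put $v_j=n\lambda_j^n$. With $\delta_v$ the unit mass at $v$, define measures on the compact space $[0,\infty]$ by

$$P_n=\frac1{R^*(n)}\sum_{j\ge1}\frac{n\gamma_j}{1+v_j}\,\delta_{v_j},\qquad Q_n=\frac1{R^*(n)}\sum_{j\ge1}\frac{v_j}{1+v_j}\,\delta_{v_j}.$$

They record the true and the fitted spectrum. Their masses $F_n/R^*(n)$ and $D_n/R^*(n)$ are bounded.

LEMMA B.2. *Let $(P,Q)$ be a weak limit of $(P_n,Q_n)$ along a subsequence. Then $P=Q$ on $[0,\infty)$, and $Q$ is a probability measure with no atom in $[0,\infty)$. Along the subsequence, $\lim R^*(un)/R^*(n)\ge Q(\{\infty\})$ for $0<u\le1$.*

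PROOF. For $u,b>0$,

$$\frac{R_{un}(b\lambda^n/u)}{R^*(n)}\to u\int\frac{1+v}{(1+bv)^2}\,dP+\int\frac{b^2v(1+v)}{(1+bv)^2}\,dQ. \tag{B.1}$$

For $u\le1$, the proof of Proposition 2.2 shows that the right side is smallest at $b=u$. Its derivative in $b$ vanishes there, so

$$\int\frac{v(1+v)}{(1+uv)^3}\,d(P-Q)=0,\qquad0<u\le1.$$

Write $1+uv=(1+v)\{1-(1-u)h\}$ with $h=v/(1+v)$, and expand in powers of $1-u$. All moments of $h$ under the finite signed measure $v(1+v)^{-2}(P-Q)$ vanish. Thus $P=Q$ on $(0,\infty)$.

Let

$$d(u)=\lim\frac{D_{un}(\lambda^n)}{R^*(n)}=\int\frac{u(1+v)}{1+uv}\,dQ.$$

By (A.1), $d(bu)\le C_0b^{1/\alpha}d(u)$ for $b\ge1$. Since $d(u)\ge uQ(\{0\})$, this forces $Q(\{0\})=0$. Setting $b=u$ in (B.1) now gives

$$R^*(un)/R^*(n)\to uP(\{0\})+d(u),\qquad 0<u\le1.$$

By Lemma B.1, $P(\{0\})=0$. So $Q$ has mass $d(1)=1$, and the last assertion follows from $d(u)\ge Q(\{\infty\})$.

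Finally, fix $v\in(0,\infty)$. An index $j$ with $v_j\ge v$ is at most $D_n(1+v)/v$. By (2.2), the number of $j$ with $v\le v_j\le(1+\eta)v$ is therefore at most $j_0+1+\eta D_n(1+v)/v$. Hence $Q$ has no atom in $(0,\infty)$. □

PROOF OF PROPOSITION 3.1. Let $R^{\rm mon}(n)$ be the infimum of $\sum_{j\ge1}\{n\gamma_j(1-h_j)^2+h_j^2\}$ over nonincreasing $h$ with values in $[0,1]$. It lies between $\min_k\{k+nT(k)\}/4$ and $R^*(n)$. So it tends to infinity, and (A.4) gives $n\,\mathrm{EASE}_{\rm mon}\sim2R^{\rm mon}(n)$. It remains to prove $\liminf R^{\rm mon}(n)/R^*(n)\ge1$ along a subsequence as in Lemma B.2.

We use the mixture representation of squared error familiar from scoring rules [Schervish (1989)]. Since $h^2=2\int_0^hz\,dz$ and $(1-h)^2=2\int_h^1(1-z)\,dz$,

$$R^{\rm mon}(n)\ge2\int_0^1\min_{k\ge0}\{(1-z)nT(k)+zk\}\,dz, \tag{B.2}$$

with the minimum over integers. Fix $z\in(0,1)$ and let $k_n$ attain the minimum. We claim that

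$$\liminf\frac{(1-z)nT(k_n)+zk_n}{R^*(n)}\ge\int\min\{(1-z)v,z\}\frac{1+v}v\,dQ. \tag{B.3}$$

Passing to a further subsequence, we may assume that the ratio is bounded and that $v_{k_n+1}\to x\in[0,\infty]$. Since $v_j$ is nonincreasing,

$$\liminf\frac{nT(k_n)}{R^*(n)}\ge\int_{[0,x)}(1+v)\,dP,\qquad\liminf\frac{k_n}{R^*(n)}\ge\int_{(x,\infty]}\frac{1+v}v\,dQ.$$

By Lemma B.2, this proves (B.3) unless $x=\infty$ and $Q(\{\infty\})>0$.

Under (a), $v_j\ge A^i$ implies $2^ij\le N_n$, so $Q(\{\infty\})=0$. Under (b), letting the order tend to infinity gives

$$R^*(t)\le k+tT(k)\quad\text{for all integers }k\ge0. \tag{B.4}$$

Take $t=un$ and $k=k_n$, use the last assertion of Lemma B.2, and let $u\to0$. We get $\liminf k_n/R^*(n)\ge Q(\{\infty\})$, which is the missing term. This proves (B.3).

Since $2\int_0^1\min\{(1-z)v,z\}\,dz=v/(1+v)$, Fatou's lemma in (B.2) gives $\liminf R^{\rm mon}(n)/R^*(n)\ge\int dQ=1$. □

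**Appendix C. Proofs for Section 4.** At sample size $n$ we describe a spline by the pair $(K,\theta)$ for which $v_j=(K/j)^\theta$. Then $s_j=s_\theta(j/K)$, where $s_\theta(y)=y^\theta/(1+y^\theta)$.

PROOF OF PROPOSITION 4.1. *Necessity.* Let $(K_n,\theta_n)$ describe a typical sequence. By Lemma B.2, $R^*(n)\sim D_n\asymp K_n$. The quantities $nT(K_ny)$ and $\sum_{j>K_ny}v_j$ are $R^*(n)$ times the integrals of $1+v$ over $\{v<y^{-\theta_n}\}$ against $P_n$ and $Q_n$, respectively. Lemma B.2 therefore gives

$$\frac{nT(K_ny)}{K_n}-\frac{y^{1-\theta_n}}{\theta_n-1}\to0, \tag{C.1}$$

uniformly for $y$ in compact subsets of $(0,\infty)$.

For large $x$, let $n$ be the first index with $K_n\ge x$, and put $\nu(x)=\theta_n$. The ratio $K_n/x$ is bounded because $K_n\asymp R^*(n)\sim R^*(n-1)$. So (C.1) gives (4.1). By (A.2) and (C.1),

$$\sum_{j\le x}(j/x)^{\theta_n}\gamma_j\le CF_n/n\le CK_n/n\le CT(K_n)\le CT(x),$$

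which is (4.2).

*Sufficiency.* We first record a bound. Suppose that, for a constant $\nu>1$, $T(x/2)\le2^{\nu-1/2}T(x)$ for all large $x$. Then $T(y)\le C(x/y)^{\nu-1/2}T(x)$ for $y\le x$, and summing over dyadic blocks gives

$$\sum_{j\le\eta x}(j/x)^\nu\gamma_j\le C\eta^{1/2}T(x),\qquad0<\eta\le1. \tag{C.2}$$

Now assume (4.1) and (4.2). By (4.1) with $y$ near 1, $nT(x_n)\sim x_n$. It suffices to work along a subsequence on which $\nu(x_n)$ tends to some $\nu\in I$. Put

$$K_n=(\nu-1)^{1/\nu}x_n,\qquad\mu_n=\frac n{K_n}\sum\gamma_j\delta_{j/K_n}.$$

By (4.1), $\mu_n$ converges weakly to $y^{-\nu}dy$ on $[\eta,\infty)$ for every $\eta>0$. For a function $s$ with values in $(0,1)$, define

$$\mathcal L(s)=\int_0^\infty\{y^{-\nu}s-\log s-(1-s)\}\,dy,\qquad\mathcal R(s)=\int_0^\infty\{y^{-\nu}s^2+(1-s)^2\}\,dy.$$

For each $y$, both integrands have their unique minimum at $s=s_\nu(y)$.

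We claim that

$$\limsup\,\inf L_n/K_n\le\mathcal L(s_\nu). \tag{C.3}$$

If $\nu<\theta_+$, use the spline $(K_n,\nu+\delta)$ with $\delta>0$ small. By (4.2), for small $\eta$ the terms $j\le\eta K_n$ contribute $O(\eta^{\delta/2})$ to $F_n/K_n$. So $L_n/K_n\to\mathcal L(s_{\nu+\delta})$, and we let $\delta\to0$. If $\nu=\theta_+$, then (4.1) implies the hypothesis of (C.2), and we use the spline $(K_n,\nu)$ in the same way.

Let $(K_n',\theta_n')$ be any sequence with $L_n\sim\inf L_n$. Since $L_n\ge R_n/2$, (A.1) and (C.3) show that $K_n'+nT(K_n')=O(K_n)$. Hence $K_n'\asymp K_n$. If $(K_n'/K_n,\theta_n')\to(k,\theta)$ along a subsequence, then $\liminf L_n/K_n\ge\mathcal L(s_\theta(\cdot/k))$, since all terms are nonnegative. By (C.3), $(k,\theta)=(1,\nu)$.

For this sequence, the terms $j\le\eta K_n$ contribute at most $C\eta F_n=O(\eta K_n)$ to $n\sum\gamma_js_j^2$. So $R_n/K_n\to\mathcal R(s_\nu)$.

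Now apply the same lower bound argument, with $\mathcal R$ in place of $\mathcal L$, to any sequence with $R_n\sim R^*(n)$. It shows that $R^*(n)/K_n\to\mathcal R(s_\nu)$ and that the orders of such a sequence also tend to $\nu$. Lemma A.1 then gives the optimality of MML and the assertions about $\hat\theta_2$ and $\tilde\theta_2$. □

PROOF OF PROPOSITION 4.2. Suppose that MML is optimal, and fix a typical sequence. Put $M(t)=\int_1^tR^*(u)\,du/u$. Summing (A.8) down to a bounded sample size, and then letting $b\downarrow1$, gives $\ell(n)\le\{1+o(1)\}M(n)$. By (2.6),

$$L_1(\lambda^n)\le\ell(n)-M(n)=o(M(n)),\qquad L_{\sqrt n}(\lambda^n)\ge M(\sqrt n).$$

By (B.4), $M(t)$ is bounded by a power of $\log t$ for large $t$. So $M(2^{4^i})$ grows at most geometrically in $i$, and there is a subsequence of $n$ along which $M(n^2)\le CM(\sqrt n)$. Along it, $R^*(n)\le M(n^2)/\log n=o(M(n))$. By (A.2), $F_t(\lambda^n)\le F_n(\lambda^n)=o(M(n))$ for $t\le n$. Thus $\Pi_t=L_t(\lambda^n)-F_t(\lambda^n)$ satisfies

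$$\Pi_1=o(M(n)),\qquad\Pi_{\sqrt n}\asymp\Pi_n\asymp M(n). \tag{C.4}$$

Let $\theta$ be the order of $\lambda^n$, and write $t\lambda_j^n=\{K(t)/j\}^\theta$. Comparison with an integral gives $\Pi_t\le C\theta K(t)$. If $K(t)\ge2$, the terms $j\le K(t)/2$ give $\Pi_t\ge c\theta K(t)$. Also $K(n)\to\infty$, since $D_n\sim R^*(n)$.

So (C.4) implies $K(\sqrt n)\ge cK(n)$. Then $K(1)=K(\sqrt n)^2/K(n)\ge c^2K(n)$, which gives $\Pi_1\asymp\Pi_n$. This contradicts (C.4). □

**Appendix D. Proof for Section 5.**

PROOF OF PROPOSITION 5.1. Under (iii), condition (4.1) holds with $\nu(x)=\nu$, and (C.2) gives (4.2). Proposition 4.1 then gives (i), (ii) and optimality.

Conversely, assume (i) and put $r=1$, or assume (ii) and put $r=2$. Let $\phi$ be the derivative of $\{e^x/(1+e^x)\}^r$, so that

$$\Phi(z)=\int e^{zx}\phi(x)\,dx=\Gamma(r+z)\Gamma(1-z),\qquad-r<\operatorname{Re}z<1.$$

Let $a(\theta)$ be $\int_0^\infty\{-\log s_\theta-(1-s_\theta)\}\,dy$ if $r=1$, and $\int_0^\infty(1-s_\theta)^2\,dy$ if $r=2$. In both cases, integration by parts gives $a(\theta)=\Phi(1/\theta-1)$. Define

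$$G_t(K,\theta)=t\sum\gamma_js_\theta(j/K)^r+a(\theta)K,\qquad q(t)=\inf_{K>0,\ \theta\in I}G_t(K,\theta).$$

The function $G_t$ differs from $L_t$ (if $r=1$) or $R_t$ (if $r=2$) by $O\{\log(2+K)\}$, which is uniformly $o(G_t)$. The function $q$ is concave and nondecreasing, tends to infinity and is $O(t^\kappa)$. By Lemma A.1 and the hypothesis, there is a deterministic sequence with

$$G_n(K_n,\theta_n)\sim q(n),\qquad\theta_n\to\nu. \tag{D.1}$$

*Step 1: Growth of $q$.* Let $\beta_n$ be the fraction of $G_n(K_n,\theta_n)$ that comes from its first term. We show that

$$\liminf\beta_n>1/(r\nu+1). \tag{D.2}$$

Along a subsequence with $K_n=o(q(n))$ we have $\beta_n\to1$, so suppose $K_n\asymp q(n)$. The measures $(n/K_n)\sum\gamma_js_{\theta_n}(j/K_n)^r\delta_{j/K_n}$ then have a subsequential weak limit $\Lambda$ on $[0,\infty]$. Write $s=s_\nu$. Comparing with the splines $(kK_n,\theta_n+\delta)$ shows that

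$$\int\{s_{\nu+\delta}(y/k)/s(y)\}^r\,d\Lambda+a(\nu+\delta)k$$

is smallest at $(k,\delta)=(1,0)$ among $k>0$ and small $\delta\ge0$. For $\delta>0$ the integrand vanishes at $y=0$, so letting $\delta\downarrow0$ gives $\Lambda(\{0\})=0$.

Take the derivative in $k$ and the right derivative in $\delta$, using Fatou's lemma on $y<1$ for the latter. We obtain

$$r\nu\int(1-s)\,d\Lambda=a(\nu),\qquad r\int(1-s)\log y\,d\Lambda\ge-a'(\nu).$$

Since $1=(1-s)(1+y^\nu)$ on $(0,\infty)$, Jensen's inequality for the probability measure proportional to $(1-s)\Lambda$ yields

$$\int d\Lambda\ge\frac{a(\nu)}{r\nu}\big[1+\exp\{-\nu^2a'(\nu)/a(\nu)\}\big].$$

As $\beta_n/(1-\beta_n)\to\int d\Lambda/a(\nu)$, this proves (D.2).

Choose $p$ strictly between the two sides of (D.2). For $u<1$, evaluating $G_{un}$ at $(K_n,\theta_n)$ gives $q(un)/q(n)\le1-(1-u)\beta_n+o(1)$. So for some $u_0<1$ close to 1, $q(u_0t)\le u_0^pq(t)$ for all large $t$. Iterating, and using $q(t)\le tT(0)$ for small arguments, we get

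$$q(ut)\le Cu^pq(t),\qquad u\le1\le t.$$

*Step 2: A limiting problem.* For every $x$, $q(t)\ge c\min\{x,tT(x)\}$. Apply this with $x=yq(n)$ and $t=un$, where $u$ is a small multiple of $y^{1/p}$. It shows that the measures $\mu_n=\{n/q(n)\}\sum\gamma_j\delta_{j/q(n)}$ satisfy

$$\mu_n((y,\infty))\le Cy^{1-1/p}\quad\text{for }y\le1,\qquad\text{where }1/p-1<r\nu. \tag{D.3}$$

Along a subsequence, $\mu_n$ converges vaguely on $(0,\infty]$ to a measure $\mu$ on $(0,\infty)$ plus a mass $m$ at $\infty$. By (D.3),

$$\frac{G_{un}(kq(n),\theta)}{q(n)}\to g_u(k,\theta)=um+u\int s_\theta(y/k)^r\,d\mu+a(\theta)k,$$

locally uniformly for $k>0$ and $\theta$ near $\nu$. Define $g_u(0,\theta)=u\{m+\mu((0,\infty))\}$, which is the limit as $k\to0$.

Let $k(u)\in[0,\infty)$ be a limit point of $K_{\lceil un\rceil}/q(n)$. By (D.1), the point $(k(u),\nu)$ minimizes $g_u$ over $k\ge0$ and $\theta$ near $\nu$, and

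$$q(un)/q(n)\to\inf_{k>0}g_u(k,\nu). \tag{D.4}$$

When $k(u)=0$, the lower bound needed here follows because the first term of $G$ is decreasing in $K$.

*Step 3: The limit is a power law.* Suppose $\mu\ne0$. For large $u$ we have $g_u(1,\nu)<g_u(0,\nu)$, so $k(u)>0$ and both partial derivatives of $g_u$ vanish at $(k(u),\nu)$. Let $\bar\mu$ be the image of $\mu$ under $x=\nu\log y$, and put $\xi=\nu\log k(u)$. The two equations are

$$u\nu\int\phi(x-\xi)\,d\bar\mu=a(\nu)k(u),\qquad\frac u\nu\int(x-\xi)\phi(x-\xi)\,d\bar\mu=-a'(\nu)k(u).$$

By the first, different values of $u$ give different values of $\xi$. Put $z_0=1/\nu-1$ and $x_0=\Phi'(z_0)/\Phi(z_0)=-\nu^2a'(\nu)/a(\nu)$. Then

$$\int(x-\xi-x_0)\phi(x-\xi)\,d\bar\mu(x)=0 \tag{D.5}$$

for uncountably many $\xi$. By (D.3), the left side is analytic in a strip around the real axis, so (D.5) holds for all real $\xi$.

Define

$$\chi(x)=\int_x^\infty(w-x_0)\phi(w)e^{z_0w}\,dw,\qquad\pi(dx)=e^{-z_0x}\bar\mu(dx).$$

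The integrand changes sign once and has total integral 0. So $\chi>0$, and $\chi(x)\le C(1+|x|)\phi(x)e^{z_0x}$. By (D.3) and (D.5), $\int\chi(x-\xi)\,d\pi(x)$ is finite and does not depend on $\xi$. In particular, $\pi$ is uniformly bounded on intervals of length 1.

For $\omega\ne0$ and $z=z_0+i\omega$,

$$\int e^{i\omega x}\chi(x)\,dx=\frac{\Phi(z)}{i\omega}\Big\{\frac{\Phi'(z)}{\Phi(z)}-x_0\Big\}.$$

This is not 0, because $\Phi$ has no zeros and the series for the digamma function gives

$$\operatorname{Im}\frac{\Phi'(z)}{\Phi(z)}=\omega\sum_{l\ge0}\big(|l+r+z|^{-2}+|l+1-z|^{-2}\big).$$

The transform is positive at $\omega=0$. By the theorem of Wiener (1932), a bounded function vanishes almost everywhere if its convolution with an integrable kernel having a zero-free Fourier transform is 0. Choose $c_1$ so that $\pi-c_1\,dx$ annihilates all translates of $\chi$. Apply the theorem to the convolution of this measure with any continuous function of compact support. We conclude that $\pi=c_1\,dx$. Thus $\mu(dy)=c_2y^{-\nu}dy$ for some $c_2\ge0$, a form that also covers $\mu=0$.

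*Step 4: Conclusion.* The limit in (D.4) is now $mu+C_1(c_2u)^{1/\nu}$, where $C_1>0$ depends only on $r$ and $\nu$. Since $\nu\ge\alpha$, Lemma B.1 gives $m=0$. Setting $u=1$ gives $c_2=C_1^{-\nu}$, whatever the subsequence. Hence

$$nT(yq(n))/q(n)\to c_2y^{1-\nu}/(\nu-1)\quad\text{for every }y>0.$$

Since $T$ is monotone, $q(n)\to\infty$ and $q(n+1)/q(n)\to1$, this implies (iii). □

## REFERENCES

AGAPIOU, S. and SAVVA, A. (2024). Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors. *Bernoulli* **30**. arXiv:2209.06045.

BERAN, R. and DÜMBGEN, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26** 1826–1856.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

DAWID, A. P. (1984). Statistical theory: The prequential approach. *J. Roy. Statist. Soc. Ser. A* **147** 278–292.

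EFRON, B. (2001). Selection criteria for scatterplot smoothers. *Ann. Statist.* **29** 470–504.

KALAI, A. and VEMPALA, S. (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci.* **71** 291–307.

KARVONEN, T. (2023). Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation. *SIAM/ASA J. Uncertain. Quantif.* **11**. arXiv:2203.05400.

KNAPIK, B. T., SZABÓ, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields* **164** 771–813.

LI, K. C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* **14** 1101–1112.

PETIT, S. J. (2022). An asymptotic study of the joint maximum likelihood estimation of the regularity and the amplitude parameters of a periodized Matérn model. arXiv:2209.07791.

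ROUSSEAU, J. and SZABÓ, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* **45** 833–865.

SCHERVISH, M. J. (1989). A general method for comparing probability assessors. *Ann. Statist.* **17** 1856–1879.

SERRA, P. and KRIVOBOKOVA, T. (2017). Adaptive empirical Bayesian smoothing splines. *Bayesian Anal.* **12** 219–238.

SNIEKERS, S. and VAN DER VAART, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. *Electron. J. Stat.* **9** 2475–2527.

STEIN, M. L. (1990). A comparison of generalized cross validation and modified maximum likelihood for estimating the parameters of a stochastic process. *Ann. Statist.* **18** 1139–1157.

STEIN, M. L. (1993). Spline smoothing with an estimated order parameter. *Ann. Statist.* **21** 1522–1544.

SZABÓ, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* **7** 991–1018.

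VAN ERVEN, T., GRÜNWALD, P. and DE ROOIJ, S. (2012). Catching up faster by switching sooner: A predictive approach to adaptive estimation with an application to the AIC–BIC dilemma. *J. Roy. Statist. Soc. Ser. B* **74** 361–417.

VERDÚ, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* **56** 3712–3720.

WAHBA, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.* **13** 1378–1402.

WIENER, N. (1932). Tauberian theorems. *Ann. of Math.* **33** 1–100.
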